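# Sharp limits of static optimal density control of robotic swarms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask whether a time-dependent velocity field can hold a robotic swarm near a fixed target density more cheaply than the best static field. The swarm obeys a planar advection-diffusion equation with no-flux boundary conditions and no external flow. The cost, due to Sinigaglia, Manzoni, Braghin and Berman, weights the squared $L^2$ norms of the tracking error, the field and its gradient. We first prove that, without the gradient term, time dependence never lowers the optimal long-run average cost on a bounded Lipschitz domain. We then show that, for every positive gradient weight, it can lower this cost by an arbitrarily large factor. Our domain has two chambers joined by a gap of width $\varepsilon$ between a wall and a round obstacle. The target is constant in each chamber, with density ratio $a\in[0,1/2]$. As $\varepsilon\to0$, the optimal static cost stays of order one, while the optimal long-run cost has exact order $\min\{\varepsilon^{1/3},a^{-1/4}\varepsilon^{3/8}\}$. For fixed $a>0$, a large speed limit $U$ and a sufficiently narrow gap, the exact order is $1/U$. Both orders are achieved by periodic controls that need a clock but no communication, and that are exponentially stabilizing from every initial density. In these examples the steady turnpike property fails.

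**Index Terms**—Density control, bilinear optimal control, Fokker–Planck equation, periodic control, turnpike property.

## I. Introduction

Robots that are deployed in very large numbers usually have little capacity to sense or communicate. A convenient way to coordinate them is to program each one with the same velocity field. When their motion is perturbed by independent noise, their probability density solves an advection-diffusion equation, and the design of the field becomes a control problem for this mean-field model [1].

Sinigaglia, Manzoni, Braghin and Berman [2] choose the field by solving a static Optimal Control Problem (OCP). Their cost penalizes the distance from the equilibrium density to a target, and the $L^2$ norm of the field. A third term, with weight $\beta_g$, penalizes the gradient of the field so that real robots can follow it. Time dependence is used only to shorten the initial transient. Appealing to the turnpike property, they formulate a dynamic OCP that tracks the static solution. This leaves open how much could be gained by a field that never becomes static.

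Time-dependent drifts have been studied from the viewpoints of controllability [3] and finite-horizon optimization [4]. Over long horizons, the general exponential turnpike theorems for nonlinear systems are local [5], [6]; see the survey [7]. Global optimality of a steady state is usually proved through a dissipation inequality [8]. For the Fokker–Planck equation, such inequalities have been investigated in the Gaussian setting of Ornstein–Uhlenbeck processes [9]. If the control cost is weighted by the density, the problem is convex in the density and the flux [10], and time averaging shows that static fields are optimal; see [11] for a related result on entropy production. On the other hand, periodic operation can improve nonconvex problems [12], and Masoero [13] constructs a potential mean-field game, with a nonconvex coupling, whose long-run value is below the stationary one. The problem in [2] is of neither type. Its tracking term is convex, but its control cost is not weighted by the density.

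In this paper, we compare the optimal static cost $J_s$ with the optimal long-run average $J_d$ of the same cost, in the absence of an external flow. If $\beta_g=0$, we prove that $J_d=J_s$ on every bounded Lipschitz domain and for every square-integrable target. For $\beta_g>0$, we consider two chambers joined by a parabolic gap of small width $\varepsilon$, and a target that is constant in each chamber with ratio $a\in[0,1/2]$. For any fixed positive weights, we prove that

$$
J_s\asymp1,\qquad J_d\asymp\min\{\varepsilon^{1/3},\,a^{-1/4}\varepsilon^{3/8}\},
$$

uniformly in $a$. Thus static control is optimal for all domains and targets if and only if $\beta_g=0$.

A large gain does not require speeds that diverge as the gap closes. For fixed $a>0$, a large speed limit $U$ and all sufficiently small $\varepsilon$, the optimal long-run cost has order $1/U$. It is achieved by switching one explicit field on and off. To our knowledge, neither the equality $J_d=J_s$ nor a counterexample to it was known for this OCP.

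Our controls let robots leak through the gap for a long time and then return them in a short pulse. Pumping by switched potentials is familiar from Brownian ratchets [14]. We also use two classical geometric facts, which we prove in the uniform form that we need: the gap has conductance of order $\sqrt\varepsilon$ [15], and a quadratic cusp satisfies three-dimensional Sobolev inequalities [16]. The main new estimate bounds how much of the leak can be offset by a control of small total energy, however that energy is distributed in time.

The remainder of the paper has four parts. Section II formulates the OCPs, settles the case $\beta_g=0$ and introduces the domain with a gap. Section III proves the lower bounds for $\beta_g>0$. Section IV constructs the matching periodic controls and deduces the failure of the turnpike property. Section V concludes.

## II. The Optimal Control Problem

In this section, we define the two optimal values and show that they agree when $\beta_g=0$. We then prepare the analysis of the regularized problem.

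Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and $\|\cdot\|=\|\cdot\|_2$. Unmarked integrals are over $\Omega$. A *density* is a nonnegative function in $L^2(\Omega)$ with integral one. The swarm density satisfies $\partial_tq+\nabla\cdot(-\mu\nabla q+q\mathbf u)=0$ with no flux through $\partial\Omega$. Rescaling time, the field and the control weights, we take $\mu=1$. The weak formulation is

$$
\langle\partial_tq,v\rangle+\int(\nabla q-q\mathbf u)\cdot\nabla v=0\qquad\forall v\in H^1(\Omega).\tag{1}
$$

As in [2], controls take values in $\mathcal U=H^1(\Omega)^2\cap L^\infty(\Omega)^2$. A measurable time-dependent control is *admissible* if its $\mathcal U$ norm is square integrable on bounded time intervals. For such a control and an initial datum in $L^2$, equation (1) has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$, and

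$$
\frac{d}{dt}\|q\|^2+\|\nabla q\|^2\le\|q\mathbf u\|^2.\tag{2}
$$

The solution operator $S(t)$ preserves mass and nonnegativity, so it does not increase $L^1$ norms. These facts are standard.

A *trajectory* is a solution $(q,\mathbf u)$ of (1) for which $\mathbf u$ is admissible and $q(0)$ is a density. A *steady pair* is a trajectory that does not depend on time. Given a target density $z$ and weights $\alpha,\beta>0$, $\beta_g\ge0$, the cost of [2] is

$$
J(q,\mathbf u)=\frac\alpha2\|q-z\|^2+\frac\beta2\|\mathbf u\|^2+\frac{\beta_g}2\|\nabla\mathbf u\|^2.
$$

We define

$$
J_s=\inf_{\text{steady pairs}}J(q,\mathbf u),\qquad
J_d=\inf_{\text{trajectories}}\ \liminf_{T\to\infty}\frac1T\int_0^TJ(q,\mathbf u)\,dt.
$$

The second infimum under the additional constraint $|\mathbf u|\le U$ is denoted by $J_d^U$. Clearly $J_d\le J_s\le J_0$, where $J_0=\frac\alpha2\|z-|\Omega|^{-1}\|^2$ is the cost of the uncontrolled equilibrium.

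### A. The problem without gradient weight

The proof below uses $\int\log q$ as a storage function in the sense of [8]. The logarithmic test function goes back to Moser [17].

**Theorem 1 (Optimality of static controls).** *Let $\beta_g=0$. Every trajectory satisfies, for every $T>0$,*

$$
\int_0^TJ(q,\mathbf u)\,dt\ge TJ_s-J_0-\beta|\Omega|\log(1+T).
$$

*In particular, $J_d=J_s$.*

*Proof.* For $\delta>0$, put $\hat q=(q+\delta|\Omega|^{-1})/(1+\delta)$ and $\phi=\log\hat q$. Testing (1) with $1/(q+\delta|\Omega|^{-1})$ gives

$$
\frac d{dt}\int\phi=\|\nabla\phi\|^2-\int\frac{q}{q+\delta|\Omega|^{-1}}\,\mathbf u\cdot\nabla\phi\ \ge\ \frac12\|\nabla\phi\|^2-\frac12\|\mathbf u\|^2.
$$

For almost every $t$, the function $q(t)$ is an $H^1$ limit of densities $q_n\in C^\infty(\overline\Omega)$. Each $(\hat q_n,\nabla\log\hat q_n)$ is a steady pair. Passing to the limit and using convexity of the tracking term, we obtain

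$$
J_s\le\frac\alpha2\|\hat q-z\|^2+\frac\beta2\|\nabla\phi\|^2\le J(q,\mathbf u)+\delta J_0+\beta\frac d{dt}\int\phi.
$$

Jensen's inequality at time $T$ and the bound $\hat q\ge\delta/((1+\delta)|\Omega|)$ at time $0$ yield

$$
\int\phi(T)-\int\phi(0)\le|\Omega|\log(1+1/\delta).
$$

The result follows by integrating in time and choosing $\delta=1/T$. ∎

### B. Functional setting for a narrow gap

For the rest of the paper, $\beta_g>0$. Fix a profile $h_0\in C^2[-1,1]$ that lies between two positive multiples of $x^2$, and set

$$
h=\varepsilon+h_0,\qquad \Omega=\{(x,y):|x|<1,\ 0<y<h(x)\}.
$$

For example, $h_0(x)=2-\sqrt{4-x^2}$ describes the passage between a straight wall and a circular obstacle.

The chambers are $\Omega^\pm=\Omega\cap\{\pm x>0\}$, with indicator functions $\mathbf 1_\pm$. We write $\langle v\rangle_\pm$ for the mean of $v$ over $\Omega^\pm$, and $[\![v]\!]=\langle v\rangle_+-\langle v\rangle_-$. The target is

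$$
z=z_+\mathbf 1_++z_-\mathbf 1_-,\qquad z_-=az_+,\qquad 0\le a\le\tfrac12,
$$

with $z_+$ determined by $\int z=1$.

Positive constants $c,C$ depend only on $h_0,\alpha,\beta,\beta_g$, and $\asymp$ denotes equality up to such constants. We always assume that $\varepsilon$ is below a threshold depending on the same data. In particular, nothing depends on $a$ unless stated. Put

$$
\ell=\sqrt\varepsilon,\qquad\rho(x)=\ell+|x|.
$$

Then $h\asymp\rho^2$, $|h'|\le C\rho$, $|h''|\le C$ and $|\Omega^\pm|\asymp z_+\asymp[\![z]\!]\asymp1$. Moreover,

$$
J(q,\mathbf u)\asymp\|q-z\|^2+\|\mathbf u\|_{H^1}^2.\tag{3}
$$

We denote the Neumann heat semigroup by $e^{t\Delta}$.

**Proposition 1 (Uniform functional inequalities).** *For $v\in H^1(\Omega)$ and $v_0\in L^2(\Omega)$,*

$$
\|v-\langle v\rangle_\pm\|_{L^6(\Omega^\pm)}\le C\|\nabla v\|,\tag{4}
$$

$$
\|v\|_6+\|v/\rho\|\le C\|v\|_{H^1},\tag{5}
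$$

$$
\|e^{\Delta}v_0\|_\infty\le C\|v_0\|.\tag{6}
$$

*Proof.* We treat $\Omega^+$; the other chamber is analogous. Let $f(x,s)=v(x,sh(x))$ on $(0,1)^2$, so that $|f_x|+|f_s|/\rho\le C|\nabla v|$. On the convex set

$$
K=\{(x,y_1,y_2):0<x<1,\ 0<y_1,y_2<\ell+x\}\subset\mathbb R^3,
$$

define $\tilde v=f(x,y_1/\rho)$. Then $|\nabla\tilde v|\le C|\nabla v|$ at corresponding points. After integration in $y_2$, the volume element of $K$ is $\rho^2dx\,ds$. This is comparable to the area element $h\,dx\,ds$ of $\Omega^+$.

On a convex subset of $\mathbb R^3$, the $L^6$ Sobolev–Poincaré constant is bounded in terms of an upper bound on the diameter and a lower bound on the volume. This follows from [18, Lemma 7.16] and the Hardy–Littlewood–Sobolev inequality. Both bounds are uniform for $K$. Since the mean is within a factor of two of the best constant approximation in $L^6$, we obtain (4) and the first part of (5).

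Next, the identity $\int_0^1\partial_x\big(x(1-x)f^2\big)dx=0$ and the Cauchy–Schwarz inequality give

$$
\int_0^1f^2dx\le8\int_0^1x^2(f^2+f_x^2)\,dx.
$$

Integration in $s$ proves the second part of (5).

Finally, the inequality $\|v\|_6\le C\|v\|_{H^1}$ implies $\|e^{t\Delta}\|_{L^2\to L^\infty}\le C't^{-3/4}$ for $t\le1$, with $C'$ depending only on $C$ [19, Section 2.4]. This gives (6). ∎

To measure the flow between the chambers, we use the potential of a current through the gap.

**Proposition 2 (Gap potential).** *There exist $\kappa\asymp\ell$ and $\zeta\in H^1\cap L^\infty$, with $\langle\zeta\rangle_-=0$ and $\langle\zeta\rangle_+=1$, such that for all $v,w\in H^1(\Omega)$,*

$$
\int\nabla\zeta\cdot\nabla v=\kappa[\![v]\!],\tag{7}
$$

$$
\|\rho\nabla\zeta\|\le C\ell,\qquad\int|v||w||\nabla\zeta|\le C\ell\|v\|_{H^1}\|w\|_{H^1}.\tag{8}
$$

*Furthermore, for a constant $C_0$ depending only on $h_0$,*

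$$
\|\zeta-\mathbf 1_+\|\le C_0\sqrt\ell,\qquad -C_0\sqrt\ell\le\zeta\le1+C_0\sqrt\ell.\tag{9}
$$

*Proof.* Let $P$ solve the Neumann problem $\int\nabla P\cdot\nabla v=[\![v]\!]$ with $\langle P\rangle_-=0$. Define $\omega$ on $[-1,1]$ by $\omega(\pm1)=0$ and $\omega'=\mp h/|\Omega^\pm|$ for $\pm x>0$. It is Lipschitz, and $\omega(0)=1$. The field

$$
\mathbf E=\omega\,\big(1/h,\ yh'/h^2\big)
$$

is tangent to $\partial\Omega$ and has divergence $\omega'/h$. Hence $\int\mathbf E\cdot\nabla v=[\![v]\!]$, so $\nabla P$ is the orthogonal projection of $\mathbf E$ onto gradients.

The field $\mathbf E_1=(\omega/h,0)$ is a gradient, and

$$
\|\mathbf E-\mathbf E_1\|^2\le\int_{-1}^1\frac{h'^2}{h}\,dx\le C,\qquad\|\mathbf E_1\|^2=\int_{-1}^1\frac{\omega^2}h\,dx\asymp\frac1\ell.
$$

Therefore $\|\nabla P-\mathbf E_1\|\le C$ and $[\![P]\!]=\|\nabla P\|^2\asymp1/\ell$.

Set $\kappa=1/[\![P]\!]$ and $\zeta=\kappa P$. Then (7) holds, and $|\nabla\zeta|\le C\ell(\rho^{-2}+\gamma)$ for some $\gamma$ with $\|\gamma\|\le1$. Together with (5) and Hölder's inequality, this proves (8).

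The first bound in (9) follows from (4) and $\|\nabla\zeta\|^2=\kappa$. By (7), $\zeta$ belongs to the domain of the Neumann Laplacian, with $\|\Delta\zeta\|_\infty\le C\ell$. The second bound in (9) now follows from (6), the maximum principle and

$$
\zeta=e^\Delta\mathbf 1_++e^\Delta(\zeta-\mathbf 1_+)-\int_0^1e^{t\Delta}\Delta\zeta\,dt.\qquad∎
$$

## III. Lower Bounds for the Regularized OCP

In this section, we bound the cost from below for static, speed-limited and arbitrary controls, in the setting of Section II-B.

### A. Static and speed-limited controls

Testing (1) with $\zeta$ and using (7) and (8), we find

$$
[\![q]\!]+\frac1\kappa\frac d{dt}\int\zeta q=\frac1\kappa\int q\mathbf u\cdot\nabla\zeta\le C\|q\|_{H^1}\|\mathbf u\|_{H^1}.\tag{10}
$$

The constant does not depend on the gap. Thus a narrower gap slows the leak, but it weakens a static field in the same proportion.

**Theorem 2 (Cost of static and speed-limited controls).** *In the setting of Section II-B, $J_s\asymp1$, and $J_d^U\ge c/U$ for every $U\ge1$.*

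*Proof.* We have $J_s\le J_0\le C$. Suppose that a steady pair has cost $\delta\le1$. Then $\|q\|\le C$, and (2), (3) and (5) give

$$
\|\nabla q\|\le\|q\|_4\|\mathbf u\|_4\le C\sqrt\delta\,\|q\|_{H^1}.
$$

If $\delta$ is small, it follows that $\|q\|_{H^1}\le C$. By (10), $[\![z]\!]-C\sqrt\delta\le[\![q]\!]\le C\sqrt\delta$. Hence $\delta\ge c$.

Now let $|\mathbf u|\le U$, and suppose that the average cost on $[0,T_n]$ tends to $\delta\le1$ for some $T_n\to\infty$. We have

$$
\|q\mathbf u\|^2\le2z_+^2\|\mathbf u\|^2+2U^2\|q-z\|^2\le CU^2J(q,\mathbf u).
$$

By (2), the average of $\|q\|_{H^1}^2$ on $[0,T_n]$ is at most $C(1+U^2\delta)+o(1)$. Since $\int\zeta q$ is bounded in time, averaging (10) gives

$$
[\![z]\!]-C\sqrt\delta\le C\sqrt\delta\,(1+U\sqrt\delta).
$$

Therefore $\delta\ge c/U$. ∎

### B. Arbitrary time-dependent controls

Without a speed limit, the density can form tall peaks and the preceding argument fails. We use nonlinear functionals whose growth can be estimated even in the presence of such peaks. The next computation is a version of the general relative entropy identity [20].

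**Proposition 3 (Concave functionals).** *Let $w,p\in H^1\cap L^\infty$ be independent of time, with $w\ge0$ and $\operatorname{ess\,inf}p>0$. Let $G\in C^2[0,\infty)$ be concave, and assume that $G'$, $\widetilde G=G-sG'$ and $(1+s)^2G''$ are bounded. If $v\ge0$ solves (1) and $s=v/p$, then*

$$
\begin{aligned}
\frac d{dt}\int wpG(s)\ge{}&-\int\nabla w\cdot\nabla\big(pG(s)\big)+\int\nabla p\cdot\nabla\big(w\widetilde G(s)\big)\\
&+\int psG'(s)\,\mathbf u\cdot\nabla w-\frac14\int wps^2|G''(s)||\mathbf u|^2.
\end{aligned}\tag{11}
$$

*Proof.* The assumptions make $wG'(s)$ a valid test function in $L^2(0,T;H^1)$. By the chain rule, the left side of (11) equals $\int(-\nabla v+v\mathbf u)\cdot\nabla(wG')$. Using $\nabla(pG)=G'\nabla v+\widetilde G\nabla p$ and $\nabla\widetilde G=-sG''\nabla s$, we obtain

$$
-\nabla v\cdot\nabla(wG')=-\nabla w\cdot\nabla(pG)+\nabla p\cdot\nabla(w\widetilde G)+wp|G''||\nabla s|^2,
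$$

$$
v\mathbf u\cdot\nabla(wG')=psG'\,\mathbf u\cdot\nabla w-wps|G''|\,\mathbf u\cdot\nabla s.
$$

Add these identities and use $|\nabla s|^2-s\mathbf u\cdot\nabla s\ge-s^2|\mathbf u|^2/4$. ∎

During a time $T\ll1/\ell$, a swarm that starts at the target leaks a mass of order $\ell T$ into $\Omega^-$. We now show that a control of small total energy $\eta$ offsets at most a fraction of this leak, plus a mass of order $a\eta^3$.

**Proposition 4 (Leakage estimate).** *There is a constant $c_0\in(0,1)$ with the following property. Let $(q,\mathbf u)$ be a trajectory, and put*

$$
m=\ell T,\qquad\eta=\int_0^T\|\mathbf u\|_{H^1}^2dt.
$$

*If $\sqrt\ell/c_0\le m\le c_0$ and $\eta\le c_0$, then*

$$
m\le C\Big(\|q(0)-z\|+\|q(T)-z\|+\frac1T\int_0^T\|q-z\|\,dt+a\eta^3\Big).\tag{12}
$$

*Proof.* We write $z=z_-\cdot1+[\![z]\!]\mathbf 1_+$ and follow the two parts separately. The constants below do not depend on $c_0$, provided that it is small. Set $w=1-\zeta+C_0\sqrt\ell$. By (9), $0\le w\le C$ and $\|w-\mathbf 1_-\|\le C\sqrt\ell$. Since $T\ge1$, (8) gives

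$$
\int_0^T\!\!\int|\mathbf u||\nabla w|\,dt\le C\ell\sqrt{T\eta}\le Cm\sqrt\eta.\tag{13}
$$

*Step 1: the uniform part.* Let $v=S(t)1$, with $0\le t\le T$. We apply (11) three times.

First, take both weights equal to one and

$$
G(s)=\frac s{1+s}=\frac12+\frac{s-1}4-\frac{(s-1)^2}{4(1+s)}.
$$

Since $s^2|G''|\le1$ and $\int(v-1)=0$, we get $\int(v-1)^2/(1+v)\le\eta$. The Cauchy–Schwarz inequality then yields

$$
\|S(t)1-1\|_1\le C\sqrt\eta.\tag{14}
$$

Second, define $F$ by $F(0)=F'(0)=0$ and

$$
F''(s)=30(s-1)^4(2-s)\,\mathbf 1_{[1,2]}(s).
$$

Then $F=0$ on $[0,1]$ and $F'=1$ on $[2,\infty)$. On $[1,2]$ we have $F(s)\ge\frac27(s-1)^6$, so $F''\le CF^{2/3}$ everywhere. Put $D(t)=\int F(v)$ and $I(t)=\int F''(v)|\mathbf u|^2$. With unit weights and $G=-F$, inequality (11) and Hölder's inequality give

$$
D'\le I\le CD^{2/3}\|\mathbf u\|_6^2.
$$

As $D(0)=0$, it follows from (5) that $\sup D\le\int_0^TI\,dt\le C(\sup D)^{2/3}\eta$. Consequently,

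$$
\int_0^TI\,dt\le C\eta^3.\tag{15}
$$

Third, take the weight $w$ defined above, $p=1$ and $G(s)=s-F(s)$. This function is 1-Lipschitz and satisfies $G(1)=1$, $0\le G\le\min\{s,2\}$ and $0\le sG'\le2$. By (7) and (14), the first term on the right of (11) is $\kappa[\![G(v)]\!]\ge-C\ell\sqrt\eta$. Using (13) and (15), we obtain

$$
\int w\,(G(v)-1)\ge-C(m\sqrt\eta+\eta^3).
$$

Since $v\ge G(v)$, $|G(v)-1|\le1$ and $\|w-\mathbf 1_-\|_1\le C\sqrt\ell$, we conclude that

$$
\int_{\Omega^-}(S(t)1-1)\ge-C\big(\eta^3+m\sqrt\eta+\sqrt\ell\big).\tag{16}
$$

*Step 2: the excess in the right chamber.* Now let $v=S(t)\mathbf 1_+$ and $M(t)=\int_{\Omega^-}v$. Because $v\le S(t)1$, conservation of mass and (14) give

$$
\|v-1\|_{L^1(\Omega^+)}=2\int_{\Omega^+}(v-1)_++M\le C\sqrt\eta+M.
$$

Apply (11) with the same $w$, with $p=\zeta+2m$, and with $G(s)=s/(1+s)$. By (9) and $\sqrt\ell\le c_0m$, we have $m\le p\le C$, $\|p-\mathbf 1_+\|\le Cm$ and $\|wp\|\le Cm$.

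The function $pG(v/p)=pv/(p+v)$ is 1-Lipschitz in each of $p$ and $v$. It is at most $\min\{p,v\}$, and it equals $1/2$ at $p=v=1$. Also, $0\le\widetilde G(s)=s^2/(1+s)^2\le s$. Therefore

$$
[\![pG]\!]\ge\tfrac12-C(m+\sqrt\eta+M),\qquad[\![w\widetilde G]\!]\ge-CM/m.
$$

By (7), the first two terms on the right of (11) are $\kappa[\![pG]\!]$ and $\kappa[\![w\widetilde G]\!]$. The last term is bounded in absolute value by $\|wp\|\|\mathbf u\|_4^2$. Thus

$$
\frac d{dt}\int wpG\ge\kappa\Big(\frac12-C\Big(m+\sqrt\eta+\frac Mm\Big)\Big)-C\int|\mathbf u||\nabla w|-Cm\|\mathbf u\|_{H^1}^2.
$$

The functional $\int wpG$ is nonnegative at time $0$, and at most $CM(T)+C\sqrt\ell$ at time $T$. We integrate and use $\kappa T\asymp m$ and (13). The errors that do not contain $M$ add up to at most $C\sqrt{c_0}\,m$. For small $c_0$, this leaves

$$
cm\le M(T)+\frac1T\int_0^TM\,dt.\tag{17}
$$

*Step 3: superposition.* By linearity,

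$$
[\![z]\!]M(t)=\int_{\Omega^-}(S(t)z-z)-z_-\int_{\Omega^-}(S(t)1-1).
$$

The $L^1$ bound for $S(t)$ gives $\|S(t)z-z\|_1\le\|q(0)-z\|_1+\|q(t)-z\|_1$. Hence, by (16),

$$
M(t)\le C\big(\|q(0)-z\|+\|q(t)-z\|+a\eta^3+\sqrt{c_0}\,m\big).
$$

Insert this in (17) and decrease $c_0$ to absorb the last term. ∎

We can now bound the cost of every trajectory. Define

$$
\Theta=\min\{\varepsilon^{1/3},a^{-1/4}\varepsilon^{3/8}\}=\min\{\ell^{2/3},a^{-1/4}\ell^{3/4}\},
$$

with $\Theta=\varepsilon^{1/3}$ when $a=0$.

**Theorem 3 (Cost of arbitrary controls).** *In the setting of Section II-B, $J_d\ge c\,\Theta$.*

*Proof.* Put $m=\sqrt\Theta$ and $T=m/\ell$. Then $\ell^{3/8}\le m\le\ell^{1/3}$, so $m$ satisfies the hypothesis of Proposition 4. Moreover, $am^8\le\ell^3$.

Suppose that the running cost $j(t)$ of a trajectory has lower limiting average less than $\delta m^2$. For $N>T$, the integral over $[0,N-T]$ of

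$$
j(t)+j(t+T)+\frac1T\int_t^{t+T}j(t')\,dt'
$$

is at most $3\int_0^Nj\,dt$. Hence this expression is at most $3\delta m^2$ at some time, which we take as the origin. By (3),

$$
\eta\le C\delta m^3/\ell\le C\delta,\qquad a\eta^3\le C\delta^3am^9/\ell^3\le C\delta^3m.
$$

For small $\delta$, Proposition 4 applies and gives $m\le C(\sqrt\delta+\delta^3)m$. This is impossible if $\delta$ is a sufficiently small constant. ∎

## IV. Construction of Periodic Controls

In this section, we match the lower bounds on $J_d$ and $J_d^U$. We call an admissible control *pulsed* if it is bounded, periodic in time, and zero on some time interval of length one. Such controls share the robustness to initial conditions that motivates static design.

**Proposition 5 (Global exponential stability).** *A pulsed control admits a unique periodic density $q_{\rm per}$. Every solution that starts from a density approaches $q_{\rm per}$ exponentially in $L^2$, so the long-run average cost does not depend on the initial density. If $|\mathbf u|\le U$, then $\|q_{\rm per}(t)\|\le C_U$, with $C_U$ independent of $\varepsilon$ and of the period.*

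*Proof.* On a bounded connected Lipschitz domain, the Neumann heat kernel at time one lies between two positive constants, which depend on the domain [21]. By Doeblin's argument, $e^\Delta$ is a strict contraction of the probability densities in $L^1$, and it takes values in $L^2$. The same holds for the period map, started at the beginning of the idle interval. Its fixed point gives $q_{\rm per}$ and exponential convergence in $L^1$.

For any solution $v$ of (1), combine (2) and (5) with $\|v\|\le\|v\|_1^{2/5}\|v\|_6^{3/5}$ and Young's inequality. This gives

$$
\frac d{dt}\|v\|^2\le-\|v\|^2+C_U^2\|v\|_1^2.
$$

The remaining assertions follow by taking $v=q-q_{\rm per}$ and $v=q_{\rm per}$. ∎

### A. Controls without a speed limit

The following balance guides the construction. Within distance $R$ of the gap, the left chamber holds a mass $m$ of order $aR^3$. We will compress a packet of this mass and carry it through the gap at a cost of order $R$. This must be repeated after a time of order $m/\ell$, so the average cost is about $m^2+\ell R/m$. For $a\ge\ell^{1/3}$, the minimum over $R\le1$ has order $\Theta$.

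**Theorem 4 (Sharp long-run cost).** *In the setting of Section II-B, there is a pulsed control with long-run average cost at most $C\Theta$. Consequently, uniformly in $a\in[0,1/2]$,*

$$
J_d\asymp\min\{\varepsilon^{1/3},a^{-1/4}\varepsilon^{3/8}\},\qquad
\frac{J_s}{J_d}\asymp\max\{\varepsilon^{-1/3},a^{1/4}\varepsilon^{-3/8}\}.
$$

*Proof.* By Theorems 2 and 3, only the construction is needed. If $a<\ell^{1/3}$, replacing $a$ by $\ell^{1/3}$ leaves $\Theta$ unchanged and moves $z$ by at most $C\sqrt\Theta$ in $L^2$. We may therefore assume that $a\ge\ell^{1/3}$. Set

$$
R=\tfrac14(\ell/a^3)^{1/8},\qquad m=\delta aR^3,
$$

where $\delta\in(0,1)$ will be fixed in Step 2. Then $\frac14\ell^{1/8}\le R\le\frac14$. Once $\delta$ is fixed, $m^2\asymp\Theta$ and $\sqrt\ell\le m$.

*Step 1: the packet.* Let $\varphi(s)$ be the multiple of $(1-4s^2)_+^{24}$ with integral one. It satisfies $|\varphi^{(k)}|\le C\varphi^{1-k/24}$ for $k=1,2$. For $|\xi|\le R$, define the density

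$$
\chi_\xi(x,y)=\frac1{r\,h(x)}\,\varphi\Big(\frac{x-\xi}r\Big),\qquad r=\ell+|\xi|\le2R.
$$

On its support, $r/2\le\rho\le3r/2$. The support has area at most $Cr^3$, and $\chi_{\pm R}$ vanishes outside $\Omega^\pm$. The difference $\chi=\chi_R-\chi_{-R}$ satisfies

$$
\|\chi\|_\infty\le CR^{-3},\qquad\|\chi\|\le CR^{-3/2},\qquad\|\nabla\chi\|\le CR^{-5/2}.
$$

*Step 2: the freely diffusing background.* Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero Neumann eigenvalues of $-\Delta$. By (4) and the min-max principle, $\lambda_2\ge c$. Testing with $\zeta$ gives $\lambda_1\le C\ell$. Conversely, (7) implies $[\![v]\!]^2\le\|\nabla v\|^2/\kappa$, which together with (4) gives $\lambda_1\ge c\ell$.

Write $z=|\Omega|^{-1}+A\sigma$, with $\|\sigma\|=1$ and $A\asymp1$. Let $\psi$ be a normalized eigenfunction for $\lambda_1$. The function of its chamber means is a multiple of $\sigma$. Thus, for a suitable sign of $\psi$, (4) gives $\|\psi-\sigma\|\le C\sqrt\ell$. From $\psi=e^{\lambda_1}e^\Delta\psi$ and (6), we obtain

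$$
\min\sigma-C\sqrt\ell\le\psi\le C.
$$

Also, $\nu:=\int\chi\psi=[\![\sigma]\!]+O(R^{-3/2}\sqrt\ell)\asymp1$.

Define $T$ by $1-e^{-\lambda_1T}=m\nu/A$. Then $T\asymp m/\ell$, which tends to infinity as $\varepsilon\to0$. For $0\le t\le T$, put

$$
p(t)=|\Omega|^{-1}+Ae^{-\lambda_1t}\psi+e^{t\Delta}f,\qquad f=m\sum_{n\ge0}e^{nT\Delta}(\chi-\nu\psi).
$$

This is a solution of the Neumann heat equation with mass one, and

$$
p(0)-p(T)=m\chi.\tag{18}
$$

The function $\chi-\nu\psi$ is orthogonal to $1$ and $\psi$. Using $\lambda_2\ge c$, $T\ge1$ and (6), we find, with constants independent of $\delta$,

$$
\|f\|_\infty\le C\delta a,\qquad\|f\|\le CaR^{3/2},\qquad\|\nabla f\|\le CaR^{1/2}.
$$

Since $\min\sigma<0$ and $|\Omega|^{-1}+A\min\sigma=z_-$, it follows that $p\ge z_--C\sqrt\ell-C\delta a$. We fix $\delta$ so small that

$$
p\ge z_-/2\ge2m\chi_R.\tag{19}
$$

The bounds on $f$ and $\psi$, together with $\ell\asymp a^3R^8$, now give

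$$
\int_0^T\|p-z\|^2dt\le C(m^2T+R^3),\qquad\|\nabla\log p\|^2\le CR.\tag{20}
$$

We also need a local version of the last bound. For $t\ge R^2$, the spectral theorem gives $\|\Delta p\|\le C\ell+R^{-2}\|f\|\le CaR^{-1/2}$. For $\ell\le r\le2R$, let $0\le\vartheta(x)\le1$ equal one on $|x|\le2r$ and zero on $|x|\ge3r$, with $|\vartheta'|\le1/r$. Integration by parts yields

$$
\int\vartheta^2|\nabla\log p|^2=2\int\vartheta\,\nabla\vartheta\cdot\nabla\log p+\int\vartheta^2\frac{\Delta p}p.
$$

Hence, for $t\ge R^2$,

$$
\int_{\Omega\cap\{|x|\le2r\}}|\nabla\log p|^2\le4\|\nabla\vartheta\|^2+\frac Ca\|\vartheta\|\|\Delta p\|\le C\big(r+r^{3/2}R^{-1/2}\big)\le Cr.\tag{21}
$$

*Step 3: the control.* Keep $\xi(t)=-R$ for $0\le t\le R^2$. Then let

$$
\dot\xi=V,\qquad V:=R^{1/2}r^{-3/2},\qquad r=\ell+|\xi|,
$$

until $\xi$ reaches $R$, at a time $\tau\le CR^2$. Keep $\xi=R$ on $[\tau,T]$. Set $B=m\chi_{\xi(t)}$, $B_R=m\chi_R$ and

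$$
\mathbf v=\Big(\dot\xi+\dot r\,\frac{x-\xi}r\Big)\Big(1,\ \frac{yh'}h\Big).
$$

Direct differentiation shows that $\partial_tB+\nabla\cdot(B\mathbf v)=0$ and that $B\mathbf v$ is tangent to $\partial\Omega$. On the support of $B$, we have $|\mathbf v|\le CV$ and $|\nabla\mathbf v|\le CV/r$. Define

$$
q=p-B_R+B,\qquad\mathbf u=\mathbf u_1-\mathbf u_2,\qquad\mathbf u_1=\frac{\nabla B+B\mathbf v}q,\qquad\mathbf u_2=\frac{\nabla B_R}q.
$$

By (19), $q\ge p/2+B\ge ca$. The flux is $-\nabla q+q\mathbf u=-\nabla p+B\mathbf v$, so $(q,\mathbf u)$ solves (1). By (18), $q(0)=q(T)$, and we extend the pair periodically. The control vanishes on $(\tau,T)$.

*Step 4: the cost.* Let $t\le\tau$ and $\Gamma=(R/r)^{1/8}$. Then $\Gamma\ge c$, $\Gamma/r\le CV$ and $mr^{-3}\le a\Gamma^{24}$. The bounds on $\varphi$ and $h$ give, for $k=1,2$,

$$
|\nabla^kB|\le Cr^{-k}(mr^{-3})^{k/24}B^{1-k/24}\le C(\Gamma/r)^kq,\qquad|\nabla^kB_R|\le CR^{-k}q.
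$$

On the support of $B$, it follows that $|\nabla q|/q\le2|\nabla\log p|+C\Gamma/r$. Therefore

$$
|\mathbf u_1|\le CV,\qquad|\nabla\mathbf u_1|\le CV\big(\Gamma/r+|\nabla\log p|\big).
$$

We use (21) while the packet moves, and (20) while it waits with $r\asymp R$. In both cases, $\|\mathbf u_1\|_{H^1}^2\le C\Gamma^2V^2r$. Since $dt=d\xi/V$ during the motion,

$$
\int_0^\tau\|\mathbf u_1\|_{H^1}^2dt\le CR+C\int_{-R}^R(R/r)^{3/4}d\xi\le CR.
$$

The supports of $B$ and $B_R$ meet only when $r\asymp R$. Hence, on the support of $B_R$,

$$
|\mathbf u_2|\le C/R,\qquad|\nabla\mathbf u_2|\le CR^{-1}\big(R^{-1}+|\nabla\log p|\big).
$$

By (20), $\|\mathbf u_2\|_{H^1}^2\le C/R$, and its integral over $[0,\tau]$ is at most $CR$. In particular, $\mathbf u$ is a pulsed control.

The packet's contribution to the tracking error is

$$
\int_0^\tau\|B-B_R\|^2dt\le Cm^2\Big(\frac1R+R^{-1/2}\int_{-R}^Rr^{-3/2}d\xi\Big)\le\frac{Cm^2}{\sqrt{R\ell}}\le Ca^{1/2}R^{3/2}.
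$$

Together with (20), these estimates bound the average cost by $C(m^2+R/T)$. Finally, $R/T\asymp R\ell/m\asymp a^2R^6\asymp\Theta$. ∎

### B. Controls with a speed limit

The packet in Theorem 4 moves faster as the gap closes. Under a fixed speed limit, we instead press the robots of the left chamber against the gap for a small fraction of the time.

**Theorem 5 (Sharp cost under a speed limit).** *In the setting of Section II-B, there is a constant $C_1$ with the following property. If $0<a\le1/2$, $U\ge C_1a^{-1/2}$, and $\varepsilon$ is sufficiently small depending also on $a$ and $U$, then*

$$
\frac cU\le J_d^U\le\frac C{aU}.
$$

*The upper bound is achieved by a pulsed control that alternates between zero and the field*

$$
\mathbf u_{\rm on}=\Big(\frac{2x_-}{U^{-2}+x_-^2},\ 0\Big),\qquad x_-=\max\{-x,0\}.
$$

*Proof.* The lower bound is in Theorem 2. Put $W=(U^{-2}+x_-^2)^{-1}$, so that $\mathbf u_{\rm on}=\nabla\log W$ and $|\mathbf u_{\rm on}|\le U$. For $\ell\le1/U\le1$, direct integration gives

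$$
\|\mathbf u_{\rm on}\|_{H^1}^2+\int_{\Omega^-}W^2\le CU,\qquad\langle W\rangle_-\asymp1,\qquad\langle W\rangle_+=W(0)=U^2.\tag{22}
$$

Let $\Lambda=U^2/\langle W\rangle_-$, and choose $C_1\ge1$ so that $\Lambda\ge2/a$. Set

$$
\theta=\frac{a^{-1}-1}{\Lambda-1}\le\min\Big\{\frac12,\frac C{aU^2}\Big\},\qquad T=\ell^{-1/2}.
$$

We apply $\mathbf u_{\rm on}$ on $[0,\theta T)$ and zero on $[\theta T,T)$, periodically. Let $q$ be the periodic density of Proposition 5. In the rest of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $a$ and $U$ fixed.

Write $W_t=W$ during the first phase and $W_t=1$ during the second, and put $f=q/W_t$. Equation (1) becomes $\langle\partial_tq,v\rangle=-\int W_t\nabla f\cdot\nabla v$. Testing with $f$ on each phase and using $\|q\|\le C_U$, we obtain

$$
\int_0^T\|\nabla f\|^2dt=O(1).\tag{23}
$$

Since $|W_t-W_t(0)|=O(\rho)$, testing with $\zeta$ and using (7) and (8) gives

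$$
\frac d{dt}\int\zeta q=-\kappa W_t(0)[\![f]\!]+O(\ell\|\nabla f\|).\tag{24}
$$

Thus $\int\zeta q$ varies by $O(\ell T)=o(1)$ over a period. Put $q_\pm=\langle q(0)\rangle_\pm$. By (9) and conservation of mass, $\langle q(t)\rangle_\pm=q_\pm+o(1)$, uniformly in $t$. It now follows from (4) and (23) that

$$
\frac1T\int_0^T\Big\|f-\frac{q_\pm}{\langle W_t\rangle_\pm}\Big\|_{L^2(\Omega^\pm)}^2dt=o(1).\tag{25}
$$

Integrate (24) over a period and divide by $\kappa T$. By (23) and (25),

$$
o(1)=\theta(q_+-\Lambda q_-)+(1-\theta)(q_+-q_-)=q_+-q_-/a.
$$

Since the total mass is one, $q_\pm=z_\pm+o(1)$.

By (25), $q$ therefore agrees with $z$ up to a mean-square error $o(1)$, except on $\Omega^-$ during the first phase. There it agrees with $z_-W/\langle W\rangle_-$ up to the same error. By (22), the average cost is at most $C\theta U+o(1)\le C/(aU)+o(1)$. ∎

### C. Failure of the turnpike property

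The steady turnpike property asserts that optimal trajectories stay near an optimal steady pair for most of a long horizon [7]. In our examples, they stay away from every steady pair for most of the horizon. We measure distances between pairs in $L^2(\Omega)\times H^1(\Omega)^2$.

**Corollary 1 (No steady turnpike).** *In the setting of Section II-B, fix $\varepsilon$ and an initial density, and let $T$ be sufficiently large. Consider any trajectory from this density for which $\int_0^TJ\,dt$ is within one of its infimum. Outside a set of times of measure at most $C\Theta T$, its distance from the set of all steady pairs is at least $c$. Under the assumptions of Theorem 5, the same holds for the problem with $|\mathbf u|\le U$, with $1/(aU)$ in place of $\Theta$.*

*Proof.* By (3) and Theorem 2, every steady pair is at distance at least $2c$ from $(z,\mathbf 0)$, for a suitable $c$. By Theorem 4 and Proposition 5, the given trajectory has total cost at most $C\Theta T$ for large $T$. By (3) and Markov's inequality, it lies within distance $c$ of $(z,\mathbf 0)$ outside a set of measure at most $C\Theta T$. The speed-limited case follows in the same way from Theorem 5. ∎

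**Remark 1 (The modified dynamic OCP).** Corollary 1 concerns the time integral of the original cost. The modified dynamic OCP in [2] penalizes the distance to a chosen static optimum, and the corollary does not apply to it. Theorems 2 and 4 show that a trajectory which settles at that optimum can have a long-run original cost larger than necessary by an arbitrary factor.

## V. Conclusions

In this paper, we have compared static and time-dependent density control for the cost functional of [2], without an external flow. When $\beta_g=0$, time dependence brings no long-run improvement. For every $\beta_g>0$, a narrow gap makes the improvement arbitrarily large. For the two-chamber problem, we have determined its order in the gap width and the target ratio, and, for a fixed positive ratio, its order in the speed limit. These orders are achieved by globally stabilizing periodic fields, which can be preprogrammed on robots that share a clock.

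Several questions remain. Our constants are not numerically explicit and depend on the weights, so we make no claim about the size of the gain in the simulations of [2]. We do not know whether $J_s/J_d$ stays bounded on a fixed convex domain as the target and the weights vary. It is also open whether $J_d$ is attained exactly by a periodic control.

## References

[1] K. Elamvazhuthi and S. Berman, "Mean-field models in swarm robotics: a survey," *Bioinspir. Biomim.*, vol. 15, 2020.

[2] C. Sinigaglia, A. Manzoni, F. Braghin, and S. Berman, "Robust optimal density control of robotic swarms," arXiv:2205.12592, 2022; journal version in *Automatica*, 2025. We refer to the arXiv version.

[3] K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman, "Bilinear controllability of a class of advection–diffusion–reaction systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] S. Roy, M. Annunziato, A. Borzì, and C. Klingenberg, "A Fokker–Planck approach to control collective motion," *Comput. Optim. Appl.*, vol. 69, 2018.

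[5] E. Trélat and E. Zuazua, "The turnpike property in finite-dimensional nonlinear optimal control," *J. Differential Equations*, vol. 258, 2015.

[6] E. Trélat, C. Zhang, and E. Zuazua, "Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces," *SIAM J. Control Optim.*, vol. 56, 2018.

[7] E. Trélat and E. Zuazua, "Turnpike in optimal control and beyond: a survey," arXiv:2503.20342, 2025.

[8] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] A. Fleig and L. Grüne, "Strict dissipativity analysis for classes of optimal control problems involving probability density functions," *Math. Control Relat. Fields*, vol. 11, 2021.

[10] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

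[11] D. M. Busiello, C. Jarzynski, and O. Raz, "Similarities and differences between non-equilibrium steady states and time-periodic driving in diffusive systems," *New J. Phys.*, vol. 20, 2018.

[12] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: a frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[13] M. Masoero, "On the long time convergence of potential MFG," *Nonlinear Differ. Equ. Appl.*, vol. 26, 2019.

[14] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[15] D. Holcman and Z. Schuss, "Brownian motion in dire straits," *Multiscale Model. Simul.*, vol. 10, 2012.

[16] V. Maz'ya and S. Poborchi, *Differentiable Functions on Bad Domains*. World Scientific, 1997.

[17] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

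[19] E. B. Davies, *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[20] P. Michel, S. Mischler, and B. Perthame, "General relative entropy inequality: an illustration on growth models," *J. Math. Pures Appl.*, vol. 84, 2005.

[21] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque, vol. 336, 2011.
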